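# The Capacity of Gaussian & Ising Model Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the capacity of model selection for three classes of Markov random fields: sparse Gaussian models, attractive or triangle-free Gaussian models, and Ising models of bounded width. For each class there is an explicit number $C$ that governs recovery of a graph on $p$ vertices from $n$ samples. If $(\log p)/n$ stays below $C$, exact recovery is possible with probability tending to one. If it stays above $C$, the worst-case error probability of every algorithm tends to one.**

**The result holds at every edge strength for the second class, and when the guaranteed edge strength is small for the other two. No condition-number or high-temperature assumption is made. In all three cases the capacity is that of a problem on two vertices and does not depend on the degree.**

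## I. Introduction

Shannon capacity is a single number with reliable communication on one side and almost certain failure on the other. Mitliagkas and Vishwanath [1] asked whether recovery and learning problems have such a number, and gave strong converses in the scaling sense. Our goal is to find the number itself for model selection, in which the graph of a Markov random field must be recovered exactly from independent samples.

We study three classes. The first consists of Gaussian models of degree at most $d$ whose nonzero partial correlations are at least $\kappa$ in magnitude. The second drops the degree bound and requires the model to be attractive or its graph to be triangle-free. The third consists of Ising models with edge weights at least $\lambda$ in magnitude and width at most $\omega$.

For the first class, $\Omega(\kappa^{-2}\log p)$ samples are necessary [2] and $O(d\kappa^{-2}\log p)$ are sufficient [3]. Which bound is tight is recorded as unknown in [4], [5]. For attractive models the order $\kappa^{-2}\log p$ was established in [4]. For Ising models, the sufficient conditions have the form $\mathrm{poly}(d)e^{O(\omega)}\lambda^{-2}\log p$ [6], [7] or $e^{O(\omega)}\lambda^{-4}\log p$ [8], and they do not match the necessary conditions of [6]. General tools for strong converses appear in [1], [9]. To our knowledge, the threshold has not been identified for any of these classes.

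The converse in [1], like Fano's inequality, compares the entropy of the graph with the information in the samples. For a Gaussian model on a random matching, this gives $(\log p)/n\le-\frac12\log(1-\kappa^2)$. For small $\kappa$, that value exceeds the capacity by a factor of about $3+2\sqrt2$. The reason is that exact recovery is decided by the few pairs of vertices whose samples are least typical.

The main results of this paper are:

- For sparse Gaussian models with $\kappa\le1/30$ and $d\le\kappa^{-2}$, the capacity is the solution $C=C_G(\kappa)$ of
$$\operatorname{arccosh}e^{C}+\operatorname{arccosh}e^{2C}=\operatorname{arctanh}\kappa. \tag{1}$$
- For attractive or triangle-free Gaussian models, the capacity is $C_G(\kappa)$ for every $\kappa\in(0,1)$.
- For Ising models of any width $\omega$ and all sufficiently small $\lambda$, the capacity is given by a formula on two spins. It is asymptotic to $\lambda^2/\big((6+4\sqrt2)\cosh^4\omega\big)$.

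The converses use only matchings. The main work is to show that no other graph is harder. Our decoder allows the empirical law of a vertex set to deviate in proportion to the number of graph balls needed to cover that set. A competing model can exploit this allowance only by using neighbors that are separated in the true graph. Such neighbors are conditionally independent, so the evidence against them adds up.

Section II defines capacity and sets up the common framework. Sections III, IV and V treat the three classes, and Section VI concludes. All proofs are in the Appendix.

### A. Notation

Logarithms are natural. $D(\cdot\|\cdot)$ is relative entropy, and $I(Q)$ is the mutual information between the two coordinates of $Q$. Gaussian laws are centered and nondegenerate, and binary models have full support. $P_B$ is the marginal of $P$ on a vertex set $B$.

For binary data, $\hat P$ is the empirical distribution. For Gaussian data, $\hat P$ is the (possibly degenerate) centered Gaussian law with the sample second moments. Class parameters are fixed as $p\to\infty$.

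## II. Capacity and Typicality: Background

For a class of models on $p$ vertices, let $P_e$ be the minimax probability of returning a wrong graph from $n$ samples. The class has *capacity* $C$ if, as $p\to\infty$,
$$\limsup\frac{\log p}{n}<C\ \Rightarrow\ P_e\to0,\qquad \liminf\frac{\log p}{n}>C\ \Rightarrow\ P_e\to1 .$$

A sparse graph has about $p$ edges and $p^2$ non-edges. Recovery should fail when one of each kind can produce the same empirical law $Q$.

*Lemma 1:* Let $\mu$ be a one-vertex law, and let $P_1$ be an exchangeable two-vertex law with an edge. Suppose the class contains every model made of independent pairs with law $P_1$ and single vertices with law $\mu$. Let $Q$ be an exchangeable two-vertex law of the same kind, Gaussian or binary. Then $P_e\to1$ whenever
$$\liminf\frac{\log p}{n}>\max\Big\{\tfrac12D(Q\|\mu\otimes\mu),\ D(Q\|P_1)\Big\}.$$

Balancing two extremes in this way is familiar from support recovery in sequence models [10], [11]. Matching ensembles play a similar role in database alignment [12], and large deviations were used for trees of fixed size in [13].

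For achievability, suppose all degrees are at most $d$. Call the sample *$\gamma$-typical* for a model $P$ with graph $G$ if
$$D(\hat P_B\|P_B)<k\gamma \tag{2}$$
whenever $1\le k\le d+1$ and $B$ is covered by $k$ balls of radius 4 in $G$.

*Lemma 2:* Suppose that, for each $\gamma<C$, no sample is $\gamma$-typical for two models of the class with different graphs. Then $P_e\to0$ whenever $\limsup(\log p)/n<C$.

The hypothesis of Lemma 2 is deterministic. To verify it, take a sample that is $\gamma$-typical for $P$ and $P'$, with graphs $G$ and $G'$. For a vertex $i$ with neighborhoods $N$ and $N'$, put $B_i=\{i\}\cup N\cup N'$.

Among the vertices of $N'$ at $G$-distance at least 3 from $i$, choose a maximal set $L$ that is independent in $G$. Define $L'\subseteq N$ by exchanging the two graphs. Write
$$\ell=|L|,\qquad \ell'=|L'|,\qquad k=\ell+1,\qquad k'=\ell'+1,$$
with a subscript when the vertex must be named. By maximality, $B_i$ lies within $G$-distance 2 of $\{i\}\cup L$. Hence
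$$D(\hat P_{B_i}\|P_{B_i})<k\gamma,\qquad D(\hat P_{B_i}\|P'_{B_i})<k'\gamma. \tag{3}$$

Finally, let $J$ consist of $L$ together with one vertex of $L'$, if there is one. Then $J\subseteq N\triangle N'$. Also, $J$ is independent in $G$, because no vertex of $L$ is $G$-adjacent to $N$.

## III. Class 1: Sparse Gaussian Models

### A. Problem Setting

The setting is that of [2], [3]. The model is $\mathcal N(0,\Theta^{-1})$, and its edges are the pairs with $\Theta_{ij}\ne0$. All degrees are at most $d$, and every edge satisfies
$$|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}. \tag{4}$$
The positive definite matrix $\Theta$ is otherwise arbitrary and unknown. It may have strong edges and any condition number.

### B. Analysis

On Fisher's scale $\operatorname{arctanh}\rho$, a sample correlation deviates by $a$ with probability about $(\cosh a)^{-n}$. At rate $C$, the extreme edge therefore moves by $\operatorname{arccosh}e^C$ and the extreme non-edge by $\operatorname{arccosh}e^{2C}$. Equation (1) says that the two just meet.

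A first-order calculation suggests why larger errors are less dangerous. Each vertex of $J$ adds about $\kappa^2$ to the squared distance between the models, while (3) permits about $2\gamma(\sqrt k+\sqrt{k'})^2$. For a single edge, $(\sqrt k+\sqrt{k'})^2/|J|=3+2\sqrt2$. In contrast,
$$(\sqrt k+\sqrt{k'})^2\le4|J|\qquad\text{if }\ell\ge\ell'\text{ and }\ell+\ell'\ge2. \tag{5}$$
Indeed, either $\ell'\ge1$ and $|J|=k$, or $k'=1$ and $|J|=k-1\ge2$. The proof shows that this margin absorbs the nonlinear terms and the unknown variances.

*Theorem 1:* Let $0<\kappa\le1/30$ and $1\le d\le\kappa^{-2}$. The class of Gaussian models of degree at most $d$ satisfying (4) has capacity $C_G(\kappa)$.

Thus the threshold is $n=(\log p)/C_G(\kappa)$, where
$$C_G(\kappa)=\frac{\kappa^2}{6+4\sqrt2}\big(1+O(\kappa^2)\big).$$
In this range, the factor $d$ in [3] is unnecessary. Graphs of degree $\lfloor\kappa^{-2}\rfloor$ have exactly the same capacity as matchings.

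The restriction on $d$ is optimal up to a logarithmic factor. The clique bound of [2] requires order $d\log p/\log(1+d\kappa)$ samples when $d\kappa$ is large. This exceeds $(\log p)/C_G(\kappa)$ once $d$ is a large multiple of $\kappa^{-2}\log(1/\kappa)$.

## IV. Class 2: Attractive and Triangle-Free Gaussian Models

### A. Problem Setting

A Gaussian model is *attractive* if $\Theta_{ij}\le0$ for all $i\ne j$. We consider the models satisfying (4) that are attractive or have a triangle-free graph. No degree bound is imposed.

### B. Analysis

In these models, the contributions of different neighbors of a vertex cannot cancel. For attractive models this was observed and used in [4]. It forces every degree to be less than $\kappa^{-2}$, and it lets us remove the restriction on $\kappa$.

*Theorem 2:* For every $\kappa\in(0,1)$, the class of attractive or triangle-free Gaussian models satisfying (4) has capacity $C_G(\kappa)$.

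The converse uses only attractive matchings. Hence attractive models, bipartite models and forests each have this capacity as well.

## V. Class 3: Ising Models

### A. Problem Setting

As in [8], the model on $\{\pm1\}^p$ is
$$P(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad |h_i|+\sum_j|\theta_{ij}|\le\omega\ \text{ for all }i,$$
and every nonzero $\theta_{ij}$ satisfies $|\theta_{ij}|\ge\lambda$. Signs, weights and fields are unknown. Degrees are automatically at most $\omega/\lambda$.

### B. Analysis

An edge should be hardest to see when its endpoints are as nearly frozen as the width allows. This suggests the two-spin law
$$P_*(x_1,x_2)\propto\exp\big(\lambda x_1x_2+(\omega-\lambda)(x_1+x_2)\big)$$
and, in view of Lemma 1, the rate
$$C_I(\lambda,\omega)\triangleq\min_Q\max\Big\{\tfrac12I(Q),\ D(Q\|P_*)\Big\}, \tag{6}$$
where $Q$ ranges over laws on $\{\pm1\}^2$.

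*Theorem 3:* For every $\omega>0$ there is $\lambda_0>0$ such that, for all $0<\lambda\le\lambda_0$, the Ising class has capacity $C_I(\lambda,\omega)$. Moreover,
$$C_I(\lambda,\omega)=\frac{(1+o(1))\,\lambda^2}{(6+4\sqrt2)\cosh^4\omega}\qquad(\lambda\to0). \tag{7}$$

Only the lower bound $\lambda$ is small. Individual edges may be strong, and the model may be at low temperature. By (7), the coefficient of $\lambda^{-2}\log p$ in the sample complexity grows with the width as $e^{4\omega}$. An additional degree bound does not change the capacity.

## VI. Conclusion

For these classes, the question of [1] has an affirmative answer with an explicit value. Each proof has three parts:

- A two-vertex law gives the strong converse.
- Counting graph balls turns achievability into a deterministic statement.
- Conditional independence reduces every competing model to the two-vertex case.

The decoder is exhaustive, and we make no claim about efficient algorithms. The Gaussian capacity outside Theorems 1 and 2, and the Ising capacity for large $\lambda$, are not determined here.

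## VII. Appendix

### A. Proof of Lemmas 1 & 2

We use the theorems of Sanov and Cramér [14] in the following form. On a fixed vertex set, $\hat P$ satisfies the large deviation principle with speed $n$ and rate function $D(\cdot\|P)$. In the Gaussian case this is a statement about the sample second-moment matrix.

*Proof of Lemma 1.* Additional samples can only help, so assume that $(\log p)/n$ converges to a finite $R$ above the stated bound. Put $P_0=\mu\otimes\mu$ and $m=\lfloor p/4\rfloor$. Take two disjoint sets of $2m$ vertices, and choose uniformly a matching of $m$ edges between them. Matched pairs have law $P_1$, and all other vertices have law $\mu$.

Let $\Lambda(Q)=\mathbb E_Q\log(P_1/P_0)$. The likelihood of a matching is proportional to $\exp\big(n\sum_e\Lambda(\hat P_e)\big)$, and maximum likelihood minimizes the average error. It errs if some pair of unmatched vertices on opposite sides has a larger score than some true edge.

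On exchangeable laws, $\Lambda$ is a nonconstant affine function of the covariance or of the probabilities. We can therefore choose exchangeable $Q^-$ and $Q^+$ near $Q$, and a number $\tau$, with
$$\Lambda(Q^-)<\tau<\Lambda(Q^+),\qquad D(Q^-\|P_1)<R,\qquad D(Q^+\|P_0)<2R.$$
Each true edge scores below $\tau$ with probability at least $e^{-n(D(Q^-\|P_1)+o(1))}$. There are $e^{n(R+o(1))}$ independent true edges, so with probability tending to one some edge does.

Let $\nu$ be the marginal of $Q^+$. Then
$$D(Q^+\|P_0)=2D(\nu\|\mu)+I(Q^+),$$
so $D(\nu\|\mu)<R$. We now define *good* unmatched vertices, and *successful* pairs of good vertices on opposite sides.

- In the Gaussian case, fix a small $\eta>0$. A vertex is good if its sample variance is within $\eta$ of that of $\nu$. A pair is successful if its sample correlation is within $\eta$ of that of $Q^+$.
- In the binary case, take exchangeable $n$-types $Q_n\to Q^+$. A vertex is good if its type is the marginal of $Q_n$. A pair is successful if its joint type is $Q_n$.

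For small $\eta$ and large $n$, a successful pair scores above $\tau$. With probability tending to one, each side has at least $e^{n(R-D(\nu\|\mu)-o(1))}$ good vertices.

Condition on all one-vertex empirical laws. The sample vectors of the unmatched vertices are then independent and uniform on spheres or type classes. Each good pair succeeds with probability at least $e^{-n(I(Q^+)+o(1))}$. By rotation or permutation invariance, this probability does not change if either vector is fixed. The success events are thus pairwise independent.

Their expected number is at least $e^{n(2R-D(Q^+\|P_0)-o(1))}\to\infty$. By Chebyshev's inequality, one occurs with probability tending to one. ∎

*Proof of Lemma 2.* Fix $\gamma$ strictly between $\limsup(\log p)/n$ and $C$. Return the graph of a model for which the sample is $\gamma$-typical, if there is one. The decision regions are disjoint by hypothesis. They are measurable, being unions of open sets.

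By data processing, it suffices to check (2) on unions of $k$ balls. There are at most $p^k$ such sets, and their sizes are bounded. Each violates (2) with probability at most $e^{-n(k\gamma-o(1))}$, uniformly over models. For binary data, the uniformity follows from the method of types. For Gaussian data, whitening shows that the law of $D(\hat P_B\|P_B)$ depends only on $|B|$ and $n$. A union bound finishes the proof. ∎

### B. Steps Common to Theorems 1 & 2

Write $C=C_G(\kappa)$, $z=\operatorname{arctanh}\kappa$ and $a_k=\operatorname{arccosh}e^{kC}$, so that $z=a_1+a_2$. Since $\log\cosh a\le a^2/2$,
$$z^2\ge(6+4\sqrt2)\,C. \tag{8}$$

*The converse.* Let $\mu=\mathcal N(0,1)$. Let $Q$ have unit variances and correlation $\tanh a_2$. Then $D(Q\|\mu\otimes\mu)=\log\cosh a_2=2C$.

Let $P_1$ have correlation $\kappa$ and both variances equal to $\cosh z\cosh a_1/\cosh a_2$. The eigenvalues of the covariance of $Q$ relative to that of $P_1$ are $e^{\pm a_1}/\cosh a_1$. Hence $D(Q\|P_1)=\log\cosh a_1=C$. Lemma 1 gives both converses.

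*Lemma 3:* Let $Q$ and $P$ be Gaussian laws on the same coordinates. Let $\hat\rho$ and $\rho$ be their partial correlations for one pair given all other coordinates. Then
$$D(Q\|P)\ge\log\cosh(\operatorname{arctanh}\hat\rho-\operatorname{arctanh}\rho).$$

*Proof.* Let $A$ and $A_0$ be the conditional covariances of the pair under $Q$ and $P$, and put $M=A_0^{-1}A$. The chain rule and the inequality $x-1\ge\log x$ give
$$D(Q\|P)\ge\tfrac12(\operatorname{tr}M-2-\log\det M)\ge\log\frac{\operatorname{tr}M}{2\sqrt{\det M}}.$$
If $s_1,s_2$ are the ratios of the conditional standard deviations, the last fraction equals
$$\frac{(s_1^2+s_2^2)/(2s_1s_2)-\rho\hat\rho}{\sqrt{(1-\rho^2)(1-\hat\rho^2)}}\ge\cosh(\operatorname{arctanh}\hat\rho-\operatorname{arctanh}\rho).\qquad∎$$

For achievability, suppose that $\gamma<C$ and that a sample is $\gamma$-typical for $P$ and $P'$ with $G\ne G'$. Fix $L$ and $L'$ at each vertex. We seek a contradiction.

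*The two-vertex case.* We claim that
$$N\ne N'\quad\Longrightarrow\quad\ell+\ell'\ge2. \tag{9}$$
Take $j\in N\triangle N'$. In either model, marginalizing to $B_i$ leaves row $i$ of the precision matrix unchanged and can only decrease its diagonal. So the partial correlation of $(i,j)$ within $B_i$ is zero in one model, and at least $\kappa$ in magnitude in the other. Lemma 3 and (3) give $z<a_k+a_{k'}$. This is impossible if $\ell+\ell'\le1$.

*Residuals.* For each vertex $i$ define
$$r_i=\frac{(\Theta X)_i}{\Theta_{ii}},\qquad r_i'=\frac{(\Theta'X)_i}{\Theta'_{ii}},\qquad u_i=r_i-r_i',$$
$$\sigma_i^2=\frac1{\Theta_{ii}},\qquad \sigma_i'^2=\frac1{\Theta'_{ii}},\qquad t_i=\frac{\sigma_i^2}{\sigma_i'^2}.$$
We drop the subscript $i$ when it is clear. The linear form $u$ involves only $N\cup N'$. It is independent of $r$ under $P$, and of $r'$ under $P'$. Let $U$ and $U'$ be its variances under the two models.

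If $b_v$ is the coefficient of $X_v$ in $u_i$, then (4) gives
$$b_v^2\sigma_v^2\ge\begin{cases}\kappa^2\sigma_i'^2\,t_v,&v\in N'\setminus N,\\ \kappa^2\sigma_i'^2\,t_i,&v\in N\setminus N'.\end{cases} \tag{10}$$

### C. Proof of Theorem 1

Choose $i$, exchanging the models if necessary, so that $\ell=\ell_i$ is the largest of all the numbers $\ell_v$ and $\ell'_v$. By (9), $\ell\ge1$. So $N\ne N'$ at $i$, and $\ell+\ell'\ge2$. Put
$$c=2\gamma,\qquad y=ck,\qquad T=1-e^{-y}.$$
From (8), $z^2\le\kappa^2/(1-\kappa^2)$ and the hypotheses of the theorem,
$$\kappa^2\ge5.82c,\quad c\le0.000191,\quad y\le0.1721,\quad T\le0.1582,\quad e^y-1\le1.092y. \tag{11}$$

*Step 1: the conditional variances are comparable.* Let $\|\cdot\|$ be the sample $L^2$ norm, and let $\psi(x)=x-1-\log x$. Since $r_v$ involves a single $G$-ball, $\psi(\|r_v\|^2/\sigma_v^2)<c$. The inequality $\psi(x)<c$ implies $1-\sqrt{2c}\le x\le e^{\sqrt{2c}}$. The same argument applies to $P'$, so
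$$\|r_v\|^2/\sigma_v^2\ \text{ and }\ \|r'_v\|^2/\sigma_v'^2\ \text{ lie in }[0.98,\ 1/0.98]. \tag{12}$$

Let $s_v$ be the sample distance from $r_v$ to the span of $u_v$. It is also the distance from $r'_v$ to that span. If $u_v\ne0$, apply (3) to $(r_v,u_v)$ under $P$ and to $(r'_v,u_v)$ under $P'$. Dropping nonnegative terms gives
$$\psi\Big(\frac{\|u_v\|^2}{U_v}\Big)+\log\frac{\|r_v\|^2}{s_v^2}\le ck_v,\qquad \log\frac{\|r'_v\|^2}{s_v^2}\le ck'_v. \tag{13}$$
Thus $\|r_v\|^2\ge s_v^2\ge e^{-y}\|r'_v\|^2$, which also holds if $u_v=0$. By (12), $t_v\ge0.98^2e^{-y}$ for every vertex $v$.

*Step 2: a lower bound on $U$.* Under $P$, given all coordinates outside $J$, the coordinates in $J$ are independent with variances $\sigma_v^2$. So $U\ge\sum_{v\in J}b_v^2\sigma_v^2$. Combining Step 1 with (10)–(12),
$$F\triangleq\frac{U}{\|r'\|^2}\ge0.98^3\kappa^2|J|e^{-y}\ge5.47\,c|J|e^{-y}. \tag{14}$$

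*Step 3: an upper bound on $U$.* At the vertex $i$, define
$$g=\min\{1,\|u\|^2/U\},\qquad S=\frac{\|r\|^2}{s^2}-1,\qquad T'=1-\frac{s^2}{\|r'\|^2}.$$
Projecting $r$ and $r'$ on $u$ gives $\|u\|\le\sqrt{\|r\|^2-s^2}+\sqrt{\|r'\|^2-s^2}$. Hence
$$gF\le\Big(\sqrt{S(1-T')}+\sqrt{T'}\Big)^2. \tag{15}$$
For $0<g\le1$ we have $e^{-\psi(g)}=ge^{1-g}\le1-(1-g)^2/2$. So (13) gives
$$S(1-T)\le T-\tfrac12(1-g)^2,\qquad T'\le1-e^{-ck'}\le T. \tag{16}$$

*Case $\ell'\ge1$.* Here $|J|=k$, and (14) reads $F\ge5.47ye^{-y}$. Since $S<1$, (15) and (16) give
$$gF\le2\big(S(1-T')+T'\big)\le2\big(S(1-T)+T\big)\le4T-(1-g)^2.$$
Therefore, using (11),
$$F\le2-g-\frac{1-4T}{g}\le\frac{8T}{1+\sqrt{1-4T}}\le4.99\,T\le5.45\,ye^{-y},$$
a contradiction.

*Case $\ell'=0$.* Here $|J|=k-1\ge2$. By (16), we have $T'\le c$, $S\le1.1ck$ and $g\ge1-\sqrt{2y}$. Then (14) and (15) imply
$$5.47\,e^{-y}\big(1-\sqrt{2y}\big)\le1.1\,\frac{\sqrt k+1}{\sqrt k-1}.$$
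If $3\le k\le36$, then $y\le0.007$, so the left side exceeds $4.7$ while the right side is below $4.2$. If $k>36$, the left side exceeds $1.8$ while the right side is below $1.6$.

Both cases are impossible, and Lemma 2 applies. ∎

### D. Proof of Theorem 2

Consider a model of the class, rescaled so that $\Theta$ has unit diagonal. Let $M$ be a set of neighbors of a vertex $i$, and let $\theta=(\Theta_{ij})_{j\in M}$. Then
$$|M|\kappa^2\le\theta^t\Theta_{MM}^{-1}\theta<1. \tag{17}$$
The upper bound is positive definiteness. For the lower bound, $\Theta_{MM}$ is the identity in the triangle-free case. In the attractive case, the Neumann series shows that $\Theta_{MM}^{-1}$ dominates the identity entrywise, and the entries of $\theta$ have one sign. In particular, all degrees are less than $\kappa^{-2}$.

Exchange the models if necessary so that $G'$ has an edge absent from $G$. Among the endpoints of such edges, choose $i$ with the smallest $t_i$. Then $t_v\ge t_i$ for all $v\in L$, and $\ell+\ell'\ge2$ by (9).

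Put $q_m=m\kappa^2/(1-m\kappa^2)$. We claim that
$$U/\sigma^2\ge q_{\ell'}+\ell\kappa^2,\qquad U'/\sigma'^2\ge q_\ell. \tag{18}$$
Under $P$, condition on the coordinates outside $\{i\}\cup L'\cup L$. The block $\{i\}\cup L'$ and the individual vertices of $L$ become independent. With $M=L'$, the block contributes
$$\theta^t(\Theta_{MM}-\theta\theta^t)^{-1}\theta=\frac{\theta^t\Theta_{MM}^{-1}\theta}{1-\theta^t\Theta_{MM}^{-1}\theta}\ge q_{\ell'}$$
to the conditional variance of $u/\sigma$. Each vertex of $L$ contributes at least $\kappa^2$, by (10). The second inequality in (18) follows in the same way from the block $\{i\}\cup L$ under $P'$.

Let $m=\max(\ell,\ell')$ and $W=mz^2$. Since $(\operatorname{arctanh}x)/x$ is increasing,
$$\operatorname{arctanh}(\sqrt m\,\kappa)\ge\sqrt W,\qquad q_m\ge W.$$
If $m\ge2$, then $\kappa^2<1/m\le1/2$, so $z^2\le1.554\kappa^2$. With (8), this gives
$$m\kappa^2\ge0.64W,\qquad (m+1)C\le0.1287W<0.2\qquad(m\ge2). \tag{19}$$

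*Case $\ell\ne\ell'$.* Here $m\ge2$. By (18), one of the pairs $(r',u)$ and $(r,u)$ is uncorrelated in one model and has squared correlation at least $m\kappa^2$ in the other. Lemma 3 and (3) give $\sqrt W\le a_{m+1}+a_m$.

For $j\le m+1$, (19) gives $a_j\le2\sinh(a_j/2)=\sqrt{2(e^{jC}-1)}\le1.06\sqrt{2jC}$. Hence
$$\sqrt W\le1.06\big(1+\sqrt{3/2}\big)\sqrt{2mC}<(1+\sqrt2)\sqrt{2mC},$$
contradicting (8).

*Case $\ell=\ell'=m$.* The covariances of $(r,u)$ under the two models are
$$A=\begin{pmatrix}\sigma^2&0\\0&U\end{pmatrix},\qquad A'=\begin{pmatrix}\sigma'^2+U'&U'\\U'&U'\end{pmatrix}.$$
For any three laws, $D(Q\|P)+D(Q\|P')\ge-2\log\int\sqrt{PP'}$. So (3) gives
$$e^{2(m+1)C}>\frac{\det\big((A+A')/2\big)}{\sqrt{\det A\det A'}}=\frac{(\sigma^2+\sigma'^2)(U+U')+UU'}{4\sigma\sigma'\sqrt{UU'}}\ge1+\frac{\sqrt{UU'}}{4\sigma\sigma'}.$$
By (18),
$$4\big(e^{2(m+1)C}-1\big)>\sqrt{q_m(q_m+m\kappa^2)}. \tag{20}$$
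For $m\ge2$, (19) shows that the left side is at most $1.27W$ and the right side is at least $1.28W$. This is a contradiction.

For $m=1$, put $x=e^{4C}-1$. Expanding $\sinh(a_1+a_2)$ gives
$$q_1=\sinh^2z\ge\big(1+1/\sqrt2\big)^2x\sqrt{1+x}\ge q,\qquad q\triangleq2.9\,x\sqrt{1+x}.$$
Since $\kappa^2=q_1/(1+q_1)$, inequality (20) implies $16x^2>q^2(2+q)/(1+q)$. This rearranges to
$$0.82+16.82x<2.9\,x\sqrt{1+x}\,(7.59-8.41x).$$
The last factor must be positive. Using $\sqrt{1+x}\le1+x/2$, we obtain $0.82-5.2x+13x^2<0$. This quadratic has negative discriminant, a contradiction. Lemma 2 applies. ∎

### E. Proof of Theorem 3

Fix $\omega$ and put $V=\operatorname{sech}^2\omega$. In this proof, $o(1)$ refers to $\lambda\to0$ and is uniform over $p$ and over models. Throughout, $\beta=1-\alpha$.

*Step 1: the hardest two-spin law.* Let $\mathcal K$ be the set of two-spin laws with coupling $|\theta|\ge\lambda$ and fields $|h_1|,|h_2|\le\omega-|\theta|$. For $\alpha\in[1/3,1/2]$ define
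$$E_\alpha(P_1)=\min_Q\big[\alpha I(Q)+\beta D(Q\|P_1)\big]=\min_{P_0}\Big[-\log\sum_xP_0(x)^\alpha P_1(x)^\beta\Big],$$
where $P_0$ ranges over product laws. The equality follows from $I(Q)=\min_{P_0}D(Q\|P_0)$, and the optimal $Q$ is proportional to $P_0^\alpha P_1^\beta$. Up to normalization, this is the dependence measure of Lapidoth and Pfister [15].

Write $m_j=\tanh h_j$ and $V_j=1-m_j^2$. At $\theta=0$, the unique minimizer is $P_0=P_1$, and the Hessian in the fields of $P_0$ is $\alpha\beta\operatorname{diag}(V_1,V_2)$. By compactness and the implicit function theorem, the minimizer is unique and smooth for small $\theta$, uniformly in the other parameters. Its fields are
$$h_1+\theta m_2+O(\theta^2),\qquad h_2+\theta m_1+O(\theta^2). \tag{21}$$

Consequently $Y=\log(P_0/P_1)$ equals $-\theta Z$, where $Z=(x_1-m_1)(x_2-m_2)$, up to a constant and a linear function of size $O(\theta^2)$. In terms of the cumulants $c_j(Y)$ under $P_1$,
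$$E_\alpha=\alpha\log\mathbb Ee^Y-\log\mathbb Ee^{\alpha Y}=\frac{\alpha\beta}2c_2(Y)+\frac{\alpha\beta(1+\alpha)}6c_3(Y)+O(\theta^4).$$
At $\theta=0$, $Z$ is orthogonal to affine functions, and
$$\mathbb EZ^2=V_1V_2,\qquad \mathbb EZ^3=4m_1m_2V_1V_2,\qquad \operatorname{Cov}(Z^2,x_1x_2)=0.$$
It follows that $E_\alpha/\theta^2$ is smooth and
$$E_\alpha(P_1)=\frac{\alpha\beta}2\theta^2V_1V_2\Big[1-\frac43(1+\alpha)m_1m_2\theta+O(\theta^2)\Big]. \tag{22}$$

The function $E_\alpha$ is continuous, and positive when $\theta\ne0$. Comparing with $P_*$ in (22) shows that any minimizer over $\mathcal K$ has $|\theta|=(1+o(1))\lambda$ and $|h_j|=\omega-o(1)$. Flip spins so that both fields are positive. In this region $E_\alpha$ is strictly decreasing in each field, so $h_j=\omega-|\theta|$. Along this boundary it is strictly increasing in $|\theta|$, so $|\theta|=\lambda$. The cubic term in (22) then selects $\theta=+\lambda$.

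Thus, for small $\lambda$, the law $P_*$ minimizes $E_\alpha$ over $\mathcal K$ for every $\alpha\in[1/3,1/2]$.

*Step 2: the formula and the converse.* Let $C$ be the maximum of $E_\alpha(P_*)/(1+\alpha)$ over $[1/3,1/2]$, attained at $\alpha_*$. The function $\alpha(1-\alpha)/(1+\alpha)$ has its maximum $3-2\sqrt2$ at $\sqrt2-1$. By (22), $\alpha_*$ is interior for small $\lambda$, and $C$ has the asymptotics in (7). Step 1 gives
$$\alpha_*I(Q)+(1-\alpha_*)D(Q\|P_1)\ge(1+\alpha_*)C\qquad\text{for all }Q\text{ and all }P_1\in\mathcal K. \tag{23}$$

Let $Q_*$ attain $E_{\alpha_*}(P_*)$. Stationarity in $\alpha$ gives $I(Q_*)-D(Q_*\|P_*)=C$. Together with equality in (23), this yields
$$I(Q_*)=2C,\qquad D(Q_*\|P_*)=C.$$
These identities and (23) show that $C=C_I(\lambda,\omega)$.

By uniqueness, $Q_*$ is exchangeable, and the optimal $P_0$ is $\mu\otimes\mu$, where $\mu$ is the marginal of $Q_*$. By (21), the field of $\mu$ is $\omega-\lambda+\lambda\tanh\omega+O(\lambda^2)$, which lies in $(0,\omega)$. So $\mu$ is allowed in the class, and Lemma 1 gives the converse.

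*Step 3: reduction to one distant neighbor.* Let $\gamma<C$, and let a sample be $\gamma$-typical for $P$ and $P'$. We show that $\ell+\ell'\le1$ at every vertex $i$, for every choice of $L$ and $L'$. Suppose not, and assume by symmetry that $\ell\ge\ell'$.

Let $H,H'\in[-\omega,\omega]$ be the local fields at $i$, regarded as functions of the spins in $A=N\cup N'$. Put $u=H-H'$, and now let $\alpha\in(0,1)$ be arbitrary. Given those spins, the $(\alpha,\beta)$-weighted sum of the two conditional divergences of $X_i$ is at least
$$\alpha\log\cosh H+\beta\log\cosh H'-\log\cosh(\alpha H+\beta H')\ge\tfrac12\alpha\beta Vu^2.$$
By (3), the chain rule and the Gibbs variational principle,
$$(\alpha k+\beta k')\gamma\ge\alpha\Big[D(\hat P_A\|P_A)+\tfrac12\beta V\,\mathbb E_{\hat P}u^2\Big]\ge-\alpha\log\mathbb E_Pe^{-\beta Vu^2/2}. \tag{24}$$

Under $P$, given the spins outside $J$, the spins in $J$ are independent with variances at least $V$. The characteristic function of such a spin at $s$ has modulus at most $\exp(-\frac V2\sin^2s)$. Its coefficient $b_v$ in $u$ satisfies $|b_v|\ge\lambda$. Write $e^{-\beta Vu^2/2}$ as the characteristic function of a standard normal variable $\xi$. Hölder's inequality then gives
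$$\mathbb E_Pe^{-\beta Vu^2/2}\le\max_{v\in J}\ \mathbb E\exp\Big(-\frac{V|J|}2\sin^2\big(\sqrt{\beta V}\,b_v\xi\big)\Big).$$

The distance from a Brownian motion to $\pi\mathbb Z$ is a reflected Brownian motion on $[0,\pi/2]$ started at zero. It is therefore stochastically increasing in time, and we may replace $b_v$ by $\lambda$.

Since $|J|\le\omega/\lambda+1$, we have $|J|\lambda^2=o(1)$. Using $e^{-x}\le1-x+x^2/2$ in (24) gives, uniformly in $\alpha$,
$$(\alpha k+\beta k')\gamma\ge(1-o(1))\,\tfrac12\alpha\beta V^2\lambda^2|J|.$$
Take $\beta=\sqrt k/(\sqrt k+\sqrt{k'})$ and use $\gamma<C$ with (7). We obtain
$$(\sqrt k+\sqrt{k'})^2\ge\big(3+2\sqrt2-o(1)\big)|J|,$$
which contradicts (5) for small $\lambda$.

*Step 4: the remaining edge.* Suppose $G\ne G'$. After exchanging the models if necessary, we can find an edge $ij$ of $G'$, absent from $G$, such that $B=B_i\cup B_j$ is covered by two $G$-balls and by one $G'$-ball of radius 4. There are two cases.

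- Some edge $ij$ of one graph, say $G'$, joins vertices at distance at least 3 in the other. Choose $L_i\ni j$ and $L_j\ni i$. Step 3 forces $L_i=\{j\}$, $L_j=\{i\}$ and $L'_i=L'_j=\emptyset$. So $B$ lies within $G$-distance 2 of $\{i,j\}$, and within $G'$-distance 3 of $i$.
- Otherwise, all the sets $L$ and $L'$ are empty. For any edge $ij$ on which the graphs differ, $B$ lies within distance 4 of $i$ in both graphs.

Given the spins in $B\setminus\{i,j\}$, the pair $(X_i,X_j)$ has a product law under $P$ and a law in $\mathcal K$ under $P'$. Apply (23) to each conditional empirical law and average. By the chain rule and (2),
$$(1+\alpha_*)C\le\alpha_*D(\hat P_B\|P_B)+(1-\alpha_*)D(\hat P_B\|P'_B)<(1+\alpha_*)\gamma.$$
This contradicts $\gamma<C$, and Lemma 2 completes the proof. ∎
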